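# Scalar Damping Is Necessary for Global Homogeneous Attitude Control with Arbitrary Proportional Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and homogeneous PD attitude controllers in exponential coordinates are studied for symmetric positive definite gain matrices. They are known to be globally stabilizing for every proportional gain when the damping gain is a multiple of the identity. It is shown that no other damping gain has this property. For each non-scalar damping gain, a large proportional gain is constructed under which the body can tumble forever, with an attitude error that stays close to 180°. The periodic motion exists for each homogeneity degree in $[-1,1)$ and for all homogeneous norms allowed by the standard matrix inequalities. It is attracting for the linear controller and for norms of energy type. If the damping gain has condition number $\beta\in(1,2]$, the critical condition number of the proportional gain of the linear controller is of exact order $(\beta-1)^{-2}$.

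## 1 Introduction

Attitude controllers for spacecraft and aerial vehicles are often tuned on a double integrator and then transferred to the rotation group. The transfer cannot give a continuous, globally stabilizing feedback (Bhat and Bernstein, 2000), so global designs contain a switch. The switch may act on the sign of a quaternion (Mayhew et al., 2011), or on the exponential coordinates, which jump when the error passes through a half-turn (Bharadwaj et al., 1998).

PD control in exponential coordinates goes back to Bullo and Murray (1995), and a global version was given by Yu and Ding (2016). Zhou, Polyakov and Zheng (2022) combined it with the implicit Lyapunov function method (Polyakov et al., 2015) and obtained global finite-time and fixed-time tracking. Their theorem treats the two gains differently. The proportional gain $K_1$ is any positive definite matrix, whereas the damping gain must be scalar, $K_2=k_2I_3$. No such restriction is needed for the double integrator, where all positive definite pairs are stabilizing.

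Related restrictions occur elsewhere as sufficient conditions. The quaternion regulator of Wie et al. (1989) requires the product of the inverse proportional gain and the damping gain to be positive definite. Johnson and Beard (2021) allow matrix gains in a logarithmic law with an additional Jacobian factor, but state global attractivity for gains determined by two scalars. To our knowledge, it was not known whether the restriction of Zhou et al. comes from their Lyapunov function or from the closed loop itself.

We show that it comes from the closed loop. The contributions are the following.

- For every non-scalar $K_2\succ0$ we construct $K\succ0$ such that the loop with $K_1=LK$ has a periodic tumbling solution for all large $L$. This holds for each degree $\mu\in[-1,1)$ and for every homogeneous norm satisfying the design inequalities of the double integrator. Hence the scalar matrices are exactly the damping gains that work with all $K_1\succ0$.
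- The tumbling solution is orbitally exponentially stable for the linear controller and for a class of norms containing those of Zhou et al. In these cases even almost global convergence fails, with no noise, delay or model error.
- If $K_2$ has condition number $\beta\in(1,2]$, the condition number of $K_1$ in our example is $O((\beta-1)^{-2})$. This order is optimal: below $16(\beta-1)^{-2}$ the linear loop is always globally stable.

The passage from an averaged equilibrium to a periodic solution is the classical averaging argument (Sanders et al., 2007), which we adapt to the jumps and to the implicit norm. The main step is to construct a stable equilibrium of the five-dimensional averaged system. Attracting rotations were recently found by Sidorenko and Thunberg (2026) in a different problem, consensus on spheres over directed graphs. Here there is a single body, and both gains are symmetric.

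Section 2 states the problem. Section 3 recalls the homogeneous design and gives a sufficient condition for matrix gains. Section 4 contains the construction and its consequences, and Section 5 gives an example. An elementary inequality is proved in the Appendix.

## Notation

$|\cdot|$ is the Euclidean norm, and $|x|_S=\sqrt{x^\top Sx}$. The relation $S\succ0$ means that $S$ is symmetric and positive definite, and then $\kappa(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$. A matrix is *scalar* if it is a multiple of the identity. For vectors $p,q$ we write $S_{pq}=p^\top Sq$. Further, $x^\wedge y=x\times y$ and $\mathrm{Exp}(x)=\exp(x^\wedge)$. A unit quaternion is written $(Q_0,Q_v)\in\mathbb R\times\mathbb R^3$.

## 2 Problem statement

Consider a fully actuated rigid body
$$\dot R_b=R_b\omega_b^\wedge,\qquad J\dot\omega_b=-\omega_b\times J\omega_b+M,$$
and a smooth reference $\dot R_d=R_d\omega_d^\wedge$. As in Zhou et al. (2022), take the errors $R=R_bR_d^\top$, $\omega=R_d(\omega_b-\omega_d)$ and the torque
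$$M=J(R_d^\top u-\omega_d^\wedge\omega_b+\dot\omega_d)+\omega_b\times J\omega_b.$$
For every inertia and reference, the error system is
$$\dot R=R\omega^\wedge,\qquad \dot\omega=u. \tag{1}$$

Write $R=\mathrm{Exp}(\theta)$ with $|\theta|\le\pi$, and put $\xi=(\theta,\omega)$. When $R$ crosses the set of half-turns, $\theta$ jumps to $-\theta$. The controller under study is
$$u=-N^{2\mu}K_1\theta-N^{\mu}K_2\omega,\qquad K_1\succ0,\quad K_2\succ0,\quad \mu\in[-1,1), \tag{2}$$
with $u=0$ at $\xi=0$. Here $N=\|\xi\|_{\mathbf d}$ is the homogeneous norm recalled in Section 3.1. For $\mu=0$ the norm plays no role, and (2) is the linear PD law.

A *solution* is a locally absolutely continuous pair $(R,\omega)$ that satisfies $|\theta|<\pi$ and (1), (2) almost everywhere. A *tumbling solution* is a periodic solution along which $\omega\ne0$ and which has exactly one jump per period, with $\theta^\top\omega\neq0$ at the jump. It crosses the discontinuity transversally, so it does not rely on any convention for sliding or grazing motions. It is *attracting* if it is orbitally exponentially stable on $SO(3)\times\mathbb R^3$.

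The problem is to find all $K_2$ for which (2) can be made globally stabilizing for every $K_1$.

## 3 Homogeneous stabilization with matrix gains

### 3.1 The canonical homogeneous norm

Put
$$G=\begin{bmatrix}(1-\mu)I_3&0\\0&I_3\end{bmatrix},\qquad A=\begin{bmatrix}0&I_3\\-K_1&-K_2\end{bmatrix}.$$

**Definition 1.** A matrix $P\succ0$ is *admissible* if $PG+GP\succ0$. An admissible $P$ is a *Lyapunov matrix* if $A^\top P+PA\prec0$. An admissible $P$ is of *energy type* if
$$P=\begin{bmatrix}I_3&E\\E^\top&K_1^{-1}\end{bmatrix}\quad\text{for some }E\in\mathbb R^{3\times3}. \tag{3}$$

For admissible $P$ and $\xi\neq0$, the canonical norm of the dilation $\mathbf d(s)=e^{sG}$ is the unique $N>0$ such that
$$|\zeta|_P=1,\qquad \zeta=(N^{\mu-1}\theta,\;N^{-1}\omega). \tag{4}$$
It is smooth for $\xi\ne0$ (Polyakov, 2020). Zhou et al. use (3) with $E=\varepsilon I_3$.

Between jumps, $\dot\theta=J_r^{-1}(\theta)\omega$, where $J_r$ is the right Jacobian of $SO(3)$. One has $J_r(0)=I_3$ and $\theta^\top J_r^{-1}=\theta^\top$. The symmetric part of $J_r^{-1}$ has the eigenvalues $1$ and $\frac{|\theta|}2\cot\frac{|\theta|}2\le1$. Differentiating (4) gives
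$$\dot N=N^{1+\mu}\,\frac{\zeta^\top(A_\theta^\top P+PA_\theta)\zeta}{\zeta^\top(PG+GP)\zeta}, \tag{5}$$
where $A_\theta$ is $A$ with its upper right block replaced by $J_r^{-1}(\theta)$.

Thus every Lyapunov matrix yields $\dot N\le-\rho N^{1+\mu}$ with some $\rho>0$, globally for the double integrator and near $\xi=0$ for (1). This inequality gives finite-time, exponential or nearly fixed-time convergence for $\mu<0$, $\mu=0$ or $\mu>0$, respectively.

### 3.2 A sufficient condition

The next theorem serves as the benchmark for our construction. Its Lyapunov calculation is that of Zhou et al., whose rate formula already contains the matrix in (6). Condition (7) is the classical one for Jordan products (Strang, 1962). We give a proof because a non-scalar $K_2$ needs a different treatment of grazing.

**Theorem 1.** *Let $\mu\in[-1,1)$ and*
$$K_1^{-1}K_2+K_2K_1^{-1}\succ0. \tag{6}$$
*For small $\varepsilon>0$, the matrix (3) with $E=\varepsilon I_3$ is a Lyapunov matrix. With this matrix, a solution of (1), (2) on $[0,\infty)$ starts from every state. Along every solution, $N$ is non-increasing, and $\dot N\le-\rho N^{1+\mu}$ almost everywhere while $\xi\ne0$, for some $\rho>0$. Condition (6) holds if $K_2$ is scalar, or if $\beta=\kappa(K_2)>1$ and*
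$$\kappa(K_1)<\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2. \tag{7}$$

**Proof.** For small $\varepsilon$ the matrix $P$ is admissible. The numerator in (5) is at most $-\zeta^\top W\zeta$, where
$$W=-(A^\top P+PA)=\begin{bmatrix}2\varepsilon K_1&\varepsilon K_2\\ \varepsilon K_2&K_1^{-1}K_2+K_2K_1^{-1}-2\varepsilon I_3\end{bmatrix}.$$
By (6), $W\succ0$ for small $\varepsilon$. This proves the differential inequality for $|\theta|<\pi$.

To pass through half-turns, write (4) as
$$N^{2\mu-2}z_1+2\varepsilon N^{\mu-2}z_2+N^{-2}z_3=1,\qquad z=(|\theta|^2,\ \theta^\top\omega,\ \omega^\top K_1^{-1}\omega).$$
The vector $z$ lies in the convex cone $z_1,z_3\ge0$, $z_2^2\le\lambda_{\max}(K_1)z_1z_3$. For small $\varepsilon$, the equation defines $N$ as a smooth function on this cone without its vertex, and $N$ increases with $z_2$.

Along a solution, and away from $\xi=0$, the functions $z_1,z_3$ are locally Lipschitz. Moreover, $z_1$ is locally the minimum of at most two functions with bounded second derivatives, one for each branch of the logarithm. Hence $z_1-Ct^2$ is locally concave for some $C$, so $z_2-Ct=\dot z_1/2-Ct$ is non-increasing. It follows that $N-C't$ is locally non-increasing for some $C'$. Therefore $N(t_2)-N(t_1)\le\int_{t_1}^{t_2}\dot N\,dt\le0$.

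Local existence needs an argument only when $|\theta|=\pi$ and $\theta^\top\omega=0$. There the quaternion of $R$ has $Q_0=\dot Q_0=0$, and both branches give the same $N$. The branch valid for $\pm Q_0>0$ gives
$$\ddot Q_0=\pm\tfrac\pi2N^{2\mu}Q_v^\top K_1Q_v+\tfrac12N^\mu Q_v^\top K_2\omega .$$
For at least one sign we have $\pm\ddot Q_0>0$, and that branch provides a solution. Since $N$ does not increase, solutions can be continued to $[0,\infty)$.

Finally, by the Kantorovich inequality, the angle between $x$ and $Sx$ is at most $\arcsin\frac{\kappa(S)-1}{\kappa(S)+1}$ for $S\succ0$. If $K_2$ is scalar or (7) holds, these bounds for $K_1^{-1}$ and $K_2$ have a sum below $\pi/2$. Then $(K_1^{-1}x)^\top K_2x>0$ for $x\neq0$, which is (6). $\square$

## 4 Main results

Throughout this section, $K_2=D$ and $K_1=LK$, where $D,K\succ0$ are fixed and $L$ is large. We first introduce coordinates in which a jump affects only one phase variable. We then reduce the search for tumbling solutions to an averaged system and construct a stable equilibrium of that system.

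### 4.1 Attitude dynamics in spin coordinates

Let $\omega\ne0$, $n=\omega/|\omega|$ and $Rn\ne\pm n$. Let $a\in(0,\pi)$ be the angle between $n$ and $Rn$, and put
$$p=\frac{n\times Rn}{\sin a},\qquad q=n\times p,\qquad F=[p\ q\ n]\in SO(3).$$
The rotation $\mathrm{Exp}(ap)$ takes $n$ to $Rn$. Hence
$$R=\mathrm{Exp}(ap)\,\mathrm{Exp}(2\tau n),\qquad \tau\in[-\pi/2,\pi/2].$$
With $c=\cos(a/2)$ and $s=\sin(a/2)$, quaternion multiplication gives $Q_0=c\cos\tau$ and
$$\theta=f(c\cos\tau)\,\big[s\cos\tau\;p+\sin\tau\,(cn-sq)\big],\qquad f(x)=\frac{2\arccos x}{\sqrt{1-x^2}}. \tag{8}$$
In particular, $|\theta|\ge a$. Half-turns occur exactly at $\tau=\pm\pi/2$. The jump identifies these two values and leaves $F$, $a$ and $|\omega|$ unchanged.

Write $\dot F=Fr^\wedge$, so that $\dot n=r_2p-r_1q$ and $\dot q=r_1n-r_3p$. Let $u_p,u_q,u_n$ be the components of $u$ in the frame $F$. Differentiate $\omega=|\omega|n$ and $Rn=\cos a\,n-\sin a\,q$, using $\dot Rn=0$. This gives
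$$
\begin{aligned}
&|\omega|r_1=-u_q,\qquad |\omega|r_2=u_p,\qquad \tfrac{d}{dt}|\omega|=u_n,\\
&|\omega|(r_2\cos a+r_3\sin a)=u_p\cos2\tau-u_q\sin2\tau,\\
&|\omega|(\dot a+r_1)=-u_p\sin2\tau-u_q\cos2\tau .
\end{aligned}\tag{9}
$$
Modulo $\pi$, the phase $\tau$ is a smooth function of $(R,n)$, and its rate is $|\omega|/2$ when $u=0$. Hence
$$\dot\tau=\tfrac12|\omega|\,\big(1+\ell(F,a,\tau)^\top u/|\omega|^2\big) \tag{10}$$
with a smooth vector function $\ell$.

Let $\langle\cdot\rangle$ denote the mean over $\tau\in[-\pi/2,\pi/2]$, and define
$$f_1=\langle f(c\cos\tau)\cos2\tau\cos\tau\rangle,\qquad f_2=\langle f(c\cos\tau)\sin2\tau\sin\tau\rangle,\qquad g=s(f_1+f_2).$$
These are smooth functions of $c\in(-1,1)$. Since $f(0)=\pi$,
$$f_1=\tfrac23,\qquad f_2=\tfrac43,\qquad g=2\qquad\text{at }c=0. \tag{11}$$
For $U=-K\theta-\Omega Dn$ with a constant $\Omega$, formula (8) and parity in $\tau$ give
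$$
\begin{aligned}
&\langle U\rangle=-gKp-\Omega Dn,\\
&\langle U_p\cos2\tau-U_q\sin2\tau\rangle=-X,\qquad \langle U_p\sin2\tau+U_q\cos2\tau\rangle=-Y,
\end{aligned}\tag{12}
$$
where
$$X=s(f_1K_{pp}+f_2K_{qq})-cf_2K_{qn},\qquad Y=cf_2K_{pn}-s(f_2-f_1)K_{pq}.$$

### 4.2 Periodic solutions of the impulsive system

For a symmetric $3\times3$ matrix $S$ with $S_{nn}>0$, define the *averaged system* for $y=(F,a,\ln\Omega)$ by
$$
\begin{aligned}
&F'=Fr^\wedge,\qquad a'=Y-r_1,\\
&r_1=gK_{pq}+\Omega D_{qn},\qquad r_2=-gK_{pp}-\Omega D_{pn},\qquad r_3=-\frac{X+r_2\cos a}{\sin a},\\
&(\ln\Omega)'=-(1-\mu)(gK_{pn}+\Omega D_{nn})-\mu\,\frac{r_2S_{pn}-r_1S_{qn}}{S_{nn}} .
\end{aligned}\tag{13}
$$
For every $\mu<1$ and every $S$, its equilibria are given by
$$gKp=-\Omega Dn,\qquad X=Y=0. \tag{14}$$
The first equation explains the mechanism. The mean error $\langle\theta\rangle=gp$ is orthogonal to the spin axis, but $K$ turns it into an acceleration that balances the damping.

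Let $\mathcal J(\mu,S)$ be the Jacobian of (13) at an equilibrium. The matrix $\mathcal J(0)=\mathcal J(0,S)$ does not depend on $S$. The term containing $S$ only adds to the last row a combination of the rows of $r_1$ and $r_2$. Therefore
$$\det\mathcal J(\mu,S)=(1-\mu)\det\mathcal J(0). \tag{15}$$

Put $\Sigma=\mathrm{diag}(I_3,\sqrt L\,I_3)$.

**Theorem 2.** *Let $\mu\in[-1,1)$, and let $y_*$ satisfy (14) with $\det\mathcal J(0)\ne0$. Let $\mathcal P$ be a compact set of positive semidefinite $6\times6$ matrices whose lower right blocks $S$ satisfy $n_*^\top Sn_*>0$.*

*Then there is $L_0$ such that (1), (2) has a tumbling solution whenever $L\ge L_0$, the matrix $P$ is admissible, and $\Sigma P\Sigma=\lambda\tilde P$ with $\lambda>0$ and $\tilde P\in\mathcal P$. Along this solution, $(F,a)=(F_*,a_*)+O(L^{-1/2})$ uniformly in $P$. If $\mathcal J(\mu,S)$ is Hurwitz throughout $\mathcal P$, the solution is attracting.*

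**Proof.** Put $\nu=L^{-1/2}$ and define $\tilde\Omega$ by $|\omega|=LN^\mu\tilde\Omega$. Equation (4) becomes
$$N^{1-\mu}=\sqrt{\lambda L}\;|(\nu\theta,\tilde\Omega n)|_{\tilde P}, \tag{16}$$
and (2) becomes
$$u/|\omega|^2=-\nu^2\tilde\Omega^{-2}(K\theta+\tilde\Omega Dn). \tag{17}$$

The variable $\tilde\Omega$ may jump, so we use instead the variable $\Omega$ defined by
$$|\omega|^{1-\mu}=L^{1-\mu}(\lambda L)^{\mu/2}\,\Omega\,|n|_S^{\mu}. \tag{18}$$
It depends only on $\omega$ and does not jump. By (16), the two variables are related by
$$\tilde\Omega^{1-\mu}\,|(\nu\theta,\tilde\Omega n)|_{\tilde P}^{\mu}=\Omega\,|n|_S^\mu .$$
At $\nu=0$ this equation reads $\tilde\Omega=\Omega$. For $y$ near $y_*$, the implicit function theorem gives a solution $\tilde\Omega=\Omega+O(\nu)$ that is smooth in $(y,\tau,\nu,\tilde P)$. It is the relevant solution, because the corresponding $N$ satisfies (4), which has only one root.

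By (18),
$$\tfrac d{dt}\ln\Omega=(1-\mu)\frac{u_n}{|\omega|}-\mu\,\frac{n^\top S\dot n}{S_{nn}}.$$
By (10) and (17), $\dot\tau>0$ for small $\nu$. Taking $\tau$ as the independent variable in (9), we obtain
$$\frac{dy}{d\tau}=\nu^2\,\Phi(y,\tau,\nu,\tilde P),$$
where $\Phi$ is smooth up to $\tau=\pm\pi/2$ and $\nu=0$. By (12), the mean of $\Phi$ at $\nu=0$ is $2\Omega^{-2}$ times the vector field (13).

Since $y$ does not jump, the map from one jump to the next is the flow of this equation from $-\pi/2$ to $\pi/2$. In a chart around $y_*$ it has the form
$$y\mapsto y+\nu^2\Psi(y,\nu,\tilde P).$$
Here $\Psi$, the integral of $\Phi$ along the solution, is smooth. Moreover,
$$\Psi(y_*,0,\tilde P)=0,\qquad \partial_y\Psi(y_*,0,\tilde P)=2\pi\Omega_*^{-2}\mathcal J(\mu,S).$$
This derivative is invertible by (15). The implicit function theorem and the compactness of $\mathcal P$ give a zero $y_*+O(\nu)$ of $\Psi$ for all small $\nu$, uniformly in $\tilde P$. The zero defines a periodic solution with one jump per period. The crossing is transversal because $Q_0=c\cos\tau$, $c>0$ and $\dot\tau>0$.

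At the fixed point, the derivative of the return map is $I+2\pi\nu^2\Omega_*^{-2}(\mathcal J(\mu,S)+O(\nu))$. In the Hurwitz case, its spectral radius is below one for small $\nu$. $\square$

### 4.3 A stable equilibrium of the averaged system

**Theorem 3.** *Let $D\succ0$ be non-scalar, let $\beta=\kappa(D)$, and let $\eta\in(0,\pi)$. There exist $K\succ0$ and a solution $y_*$ of (14) such that:*

1. *$\mathcal J(\mu,K^{-1})$ is Hurwitz for every $\mu\in[-1,1)$;*
2. *the vectors $n_*,Kn_*,K^2n_*$ are linearly independent;*
3. *$a_*>\pi-\eta$;*
4. *if $\beta\le2$, then $\kappa(K)\le C_\eta(\beta-1)^{-2}$, where $C_\eta$ depends only on $\eta$.*

**Proof.** The construction has two small positive parameters. We first choose $\sigma$, and then choose $\vartheta$ depending on $\sigma$.

*Step 1: the frame.* Let the eigenvalues of $D$ be in the ratio $1:\alpha:\beta$, where $1\le\alpha\le\beta$. Take corresponding orthonormal eigenvectors $n_0,p_0,q_0$ with $p_0\times q_0=n_0$. Put
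$$\gamma=\beta-\alpha,\qquad b=\frac2{3\beta+5}\in(0,\tfrac14],\qquad \psi=\arctan(3\sigma).$$
With $q_1=\cos\vartheta\,q_0-\sin\vartheta\,n_0$, define $F_*=[p\ q\ n]$ by
$$n=\cos\vartheta\,n_0+\sin\vartheta\,q_0,\qquad p=\cos\psi\,p_0-\sin\psi\,q_1,\qquad q=\sin\psi\,p_0+\cos\psi\,q_1 .$$
Multiplying $D$ by a positive constant only shifts $\ln\Omega$ in (13), so we normalize $D_{nn}=1$. Then
$$D_{qn}=2h,\qquad D_{pn}=-6\sigma h,\qquad h=\frac{(\beta-1)\cos\psi\sin\vartheta\cos\vartheta}{2(\cos^2\vartheta+\beta\sin^2\vartheta)}>0. \tag{19}$$
The positivity of $h$ is the only place where we use that $D$ is non-scalar. As $\vartheta\to0$, we have $h\to0$ and
$$D_{pp}\to\alpha+\gamma\sin^2\psi,\qquad D_{qq}\to\beta-\gamma\sin^2\psi,\qquad D_{pq}\to-3\sigma\gamma\cos^2\psi .$$

*Step 2: the gain and the equilibrium.* By (11), the equation
$$cf_2=2hs(f_2-f_1) \tag{20}$$
has a solution $c=h+O(h^2)$. It defines $a_*$, and assertion 3 holds for small $\vartheta$. Put $\Omega_*=\sigma h$ and
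$$K=F_*T\bar KTF_*^\top,\qquad T=\mathrm{diag}(\sigma h,h,1),\qquad
\bar K=\begin{bmatrix}\frac6g&-\frac2g&-\frac1g\\[3pt]-\frac2g&\frac{c}{sh}-\frac{6\sigma^2f_1}{gf_2}&1\\[3pt]-\frac1g&1&\frac{b+3}2\end{bmatrix}. \tag{21}$$
The first column and (19) give $gKp=-\Omega_*Dn$. The middle entry gives $X=0$, and (20) gives $Y=0$. Thus (14) holds exactly.

As $\vartheta\to0$,
$$\bar K\to\bar K_\sigma=\begin{bmatrix}3&-1&-\frac12\\-1&1-\frac32\sigma^2&1\\-\frac12&1&\frac{b+3}2\end{bmatrix}.$$
The leading principal minors of $\bar K_0$ are $3$, $2$ and $b+\frac34$. So $K\succ0$ for small $\sigma$ and $\vartheta$.

Let $v=(K_{pn},K_{qn})^\top$, and let $B$ be the upper left $2\times2$ block of $F_*^\top KF_*$. Assertion 2 is equivalent to $\det[v,\ Bv]\neq0$. It holds for small $\vartheta$, because $h^{-4}\det[v,\ Bv]\to\sigma/2+2\sigma^3$.

*Step 3: linearization.* Use the local coordinates
$$F=F_*\mathrm{Exp}(hx_1,\ \sigma hx_2,\ \sigma x_3),\qquad a=a_*+h(x_4-x_1),\qquad \Omega=\Omega_*e^{x_5},$$
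and divide the vector field by $\sigma h>0$. Denoting first variations by $\delta$, we obtain the linearized system
$$x_1'=\frac{\delta r_1}{\sigma h^2},\quad x_2'=\frac{\delta r_2}{\sigma^2h^2},\quad x_3'=\frac{\delta r_3}{\sigma^2h},\quad x_4'=\frac{\delta Y}{\sigma h^2},\quad x_5'=\frac{\delta(\ln\Omega)'}{\sigma h}. \tag{22}$$
The frame varies by
$$\delta p=\sigma x_3q-\sigma hx_2n,\qquad \delta q=hx_1n-\sigma x_3p,\qquad \delta n=\sigma hx_2p-hx_1q .$$
Fix $\sigma$ and let $\vartheta\to0$. From (19) and (21),
$$
\begin{aligned}
\delta K_{pp}/(\sigma h)^2&\to x_2-2x_3, &\delta K_{qq}/h^2&\to2x_1+2\sigma^2x_3,\\
\delta K_{pq}/(\sigma h^2)&\to-\tfrac12x_1-x_2+(1-\tfrac92\sigma^2)x_3, &\delta K_{qn}/h&\to\tfrac{b+3}2x_1+\tfrac12\sigma^2x_3,\\
\delta K_{pn}/(\sigma h)&\to x_3-\tfrac{b+3}2x_2, &\delta c/h&\to\tfrac12(x_1-x_4),\\
\delta D_{pn}/(\sigma h)&\to3\gamma x_1+(\alpha-1)x_2+2x_3+O(\sigma^2),\quad &\delta D_{qn}/h&\to(1-\beta)x_1+O(\sigma^2).
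\end{aligned}
$$
Here $O(\sigma^2)$ denotes a linear form with coefficients of that size. The variations of $D_{nn},s,f_1,f_2,g$ are $O(h)$ and do not contribute to the limit of (22). In particular,
$$\delta X/h^2\to\tfrac23\big[x_4-bx_1+\sigma^2(x_2+x_3)\big],$$
with no remainder in $\sigma$. Also $\sin a_*/h\to2$ and $\cos a_*\to-1$.

For $S=K^{-1}$, the vector $(\sigma hS_{pn},hS_{qn},S_{nn})^\top$ is the last column of $\bar K^{-1}$. The last column of $\bar K_0^{-1}$ is proportional to $(-\frac14,-\frac54,1)^\top$.

Substituting into (22), we find that its matrix tends to a matrix $\mathcal J_\sigma$. Up to terms $O(\sigma^2)$, this matrix is given by
$$
\begin{aligned}
x_1'&=-\beta x_1-2x_2+2x_3+2x_5,\\
x_2'&=-3\gamma x_1-(1+\alpha)x_2+2x_3+6x_5,\\
x_3'&=\frac{bx_1-x_4}{3\sigma^2}-\frac{x_2+x_3}3+\frac{x_2'}2,\\
x_4'&=\tfrac13\big(x_4-(2b+4)x_2+2x_3\big),\\
x_5'&=(1-\mu)\big((b+3)x_2-2x_3-x_5\big)-\tfrac\mu4(5x_1'-x_2'),
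\end{aligned}\tag{23}
$$
where the first two rows are to be substituted on the right. The diagonal entries are $-\beta$, $-1-\alpha$, $\frac23$, $\frac13$ and $-1$. Hence
$$\operatorname{tr}\mathcal J_\sigma=-(1+\alpha+\beta)+O(\sigma^2). \tag{24}$$

Fix $\bar\beta=\max\{2,\kappa(D)\}$. The matrix $\mathcal J_\sigma$ extends continuously to the compact parameter set
$$\mathcal K=\{(\alpha,\beta,\mu):\ 1\le\alpha\le\beta\le\bar\beta,\ -1\le\mu\le1\}.$$
The remainders $O(\sigma^2)$ are uniform on $\mathcal K$. For fixed $\sigma$, the errors in the limits as $\vartheta\to0$ are $O(h+\vartheta^2)=O(\vartheta)$, also uniformly.

*Step 4: the spectrum as $\sigma\to0$.* Only the third row of $\mathcal J_\sigma$ is unbounded. Thus $\sigma^2\det(zI-\mathcal J_\sigma)$ converges coefficientwise. The limit is the determinant of (23) with $x'=zx$ and with the third equation replaced by $(x_4-bx_1)/3=0$. Summing the principal $2\times2$ minors shows that its coefficient of $z^3$ is
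$$\tfrac13\cdot\tfrac23-\tfrac b3\cdot2=\tfrac29(1-3b)>0 .$$

Put $\Lambda=(1-3b)z+\beta+b$ and $H=4(1+b)$. The third, first and fourth equations give
$$x_4=bx_1,\qquad 2x_3=(z+\beta)x_1+2x_2-2x_5,\qquad 2x_5=\Lambda x_1-\tfrac H2x_2 .$$
These eliminations have nonzero constant pivots. The second and fifth equations become
$$
\begin{aligned}
(z+\alpha-1+H)\,x_2&=(z+\beta-3\gamma+2\Lambda)\,x_1,\\
\tfrac12(H+\mu)z\,x_2&=\big[z\Lambda+\tfrac52\mu z+(1-\mu)\big((1+3b)z+\beta-b\big)\big]x_1 .
\end{aligned}
$$
Expanding their determinant, we conclude that the limit is $\frac29\chi(z)$, where $\chi=\chi_3z^3+\chi_2z^2+\chi_1z+\chi_0$ and
$$\chi_3=1-3b,\qquad \chi_2=\alpha(1-3b)+\beta+5b-2,\qquad \chi_0=(1-\mu)(\beta-b)(\alpha-1+H).$$
The coefficient $\chi_1$ is affine in $\mu$, with
$$
\begin{aligned}
\chi_1|_{\mu=1}&=(\alpha-1)(\beta-1)-\alpha b-\tfrac32+H(2+\gamma),\\
\chi_1|_{\mu=-1}&=\alpha\beta+5\alpha b+\gamma-10b-\tfrac32+H(6b+\gamma).
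\end{aligned}\tag{25}
$$
Our choice of $b$ gives $\chi_2=(\alpha+\beta)\chi_3$. The Appendix proves that
$$(\alpha+\beta)\chi_1>\chi_0\ge0\quad\text{on }\mathcal K. \tag{26}$$
By the Routh–Hurwitz criterion, $\chi$ is Hurwitz for $\mu<1$. For $\mu=1$, it is $z$ times a Hurwitz quadratic.

Let $\sigma\to0$ while the parameters converge in $\mathcal K$. Three eigenvalues of $\mathcal J_\sigma$ tend to the roots of $\chi$, whose sum is $-(\alpha+\beta)$. The other two tend to infinity and are the roots of a real quadratic. By (24), their sum tends to $-1$. By the coefficient of $z^3$, their product multiplied by $\sigma^2$ tends to $\frac29(1-3b)>0$. Hence both eventually have negative real parts.

*Step 5: choice of the parameters.* By compactness, we can fix $\sigma>0$ such that, throughout $\mathcal K$, the matrix $\bar K_\sigma$ is positive definite and $\mathcal J_\sigma$ has at least four eigenvalues with negative real part, and five when $\mu=0$. These properties are open. Thus, for one sufficiently small $\vartheta$, they hold for $\bar K$ and $\mathcal J(\mu,K^{-1})$ as well.

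In particular $\det\mathcal J(0)<0$, and (15) gives $\det\mathcal J(\mu,K^{-1})<0$ for $\mu<1$. A fifth eigenvalue with non-negative real part would be real and would make this determinant non-negative. This proves assertion 1.

For $\beta\le2$, the choices of $\sigma$ and $\vartheta$ depend only on $\eta$, and $\kappa(\bar K)$ is uniformly bounded. By (21), $\kappa(K)\le\kappa(\bar K)/(\sigma h)^2$. By (19), $h$ is at least a constant times $\beta-1$. This proves assertion 4. $\square$

### 4.4 Tumbling under homogeneous attitude control

**Theorem 4.** *Let $K_2\succ0$ be non-scalar, and let $\eta\in(0,\pi)$. There is $K\succ0$ with the following property. For each $\mu\in[-1,1)$ there is $L_0$ such that, for $K_1=LK$ with $L\ge L_0$:*

1. *for every Lyapunov matrix $P$, the system (1), (2) has a tumbling solution;*
2. *for every $P$ of energy type, it has an attracting tumbling solution;*
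3. *there exists a Lyapunov matrix of energy type.*

*The solutions in assertions 1 and 2 satisfy $|\theta(t)|>\pi-\eta$ for all $t$. If $\beta=\kappa(K_2)\le2$, then $\kappa(K_1)\le C_\eta(\beta-1)^{-2}$.*

**Proof.** Take $K$ and $y_*$ from Theorem 3 with $D=K_2$.

For $P$ of energy type, $\Sigma P\Sigma$ is positive semidefinite with diagonal blocks $I_3$ and $K^{-1}$. All such matrices form a compact set, and $\mathcal J(\mu,K^{-1})$ is Hurwitz. Theorem 2 gives assertion 2.

For a Lyapunov matrix $P$, put $\tilde P=\Sigma P\Sigma/\|\Sigma P\Sigma\|$ and $w=(0,n_*)$. We claim that $w^\top\tilde Pw\ge m$ for some $m>0$, for all large $L$ and all such $P$. Otherwise, along a sequence $L\to\infty$, these matrices converge to some $P_\infty\succeq0$ with $\|P_\infty\|=1$ and $P_\infty w=0$. Since
$$L^{-1/2}\Sigma^{-1}A\Sigma\to A_0=\begin{bmatrix}0&I_3\\-K&0\end{bmatrix},$$
we have $A_0^\top P_\infty+P_\infty A_0\preceq0$. Hence $P_\infty e^{tA_0}w=0$ for $t\ge0$, and so $P_\infty A_0^jw=0$ for all $j\ge0$. Up to sign, the vectors $A_0^jw$ are $(0,K^in_*)$ and $(K^in_*,0)$ with $i\ge0$. They span $\mathbb R^6$ by Theorem 3. Thus $P_\infty=0$, a contradiction.

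Assertion 1 now follows from Theorem 2 with
$$\mathcal P=\{\tilde P\succeq0:\ \|\tilde P\|=1,\ w^\top\tilde Pw\ge m\}.$$
In both cases $|\theta|\ge a=a_*+O(L^{-1/2})>\pi-\eta$ for large $L$.

For assertion 3, work in an orthonormal eigenbasis of $K$. Its eigenvalues $\lambda_i$ are distinct, because $n_*$ is a cyclic vector. Take $E=E^0/L$, where
$$E^0_{ii}=\frac{D_{ii}}{2\lambda_i},\qquad E^0_{ij}=\frac{D_{ij}(\lambda_i+\lambda_j)}{\lambda_j(\lambda_i-\lambda_j)}\quad(i\ne j).$$
Then $\Sigma P\Sigma\to\mathrm{diag}(I_3,K^{-1})$. Since $\Sigma$ commutes with $G$, the matrix $P$ is admissible for large $L$. Direct substitution gives
$$\xi^\top(A^\top P+PA)\xi=-\sum_iD_{ii}\Big(\theta_i^2+\frac{\omega_i^2}{L\lambda_i}\Big)-\frac2L\theta^\top E^0D\omega .$$
In the variables $(\theta,\omega/\sqrt L)$, the last term has coefficients $O(L^{-1/2})$. So the form is negative definite for large $L$. $\square$

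With the matrix in assertion 3, the same controller stabilizes the double integrator globally, stabilizes the attitude locally, and leaves an open set of initial states tumbling forever.

**Corollary 1 (Characterization of the damping).** *Let $K_2\succ0$ and $\mu\in[-1,1)$. The following are equivalent:*

- *for every $K_1\succ0$, there is a Lyapunov matrix for which all solutions of (1), (2) tend to $\xi=0$;*
- *$K_2$ is scalar.*

**Proof.** Combine Theorem 1 with assertion 1 of Theorem 4. $\square$

**Corollary 2 (Fixed-time controller).** *Consider the switched controller of Zhou et al., which uses a degree $\mu_1\in(0,1)$ for $\xi^\top P\xi\ge1$ and a negative degree otherwise. Replace its damping by a non-scalar $K_2\succ0$, and take $K_1=LK$ from Theorem 4. For large $L$ and every $P$ of energy type, the loop has an attracting tumbling solution.*

**Proof.** Apply Theorem 4 with $\mu=\mu_1$. By (16) with $\lambda=1$, we have $N>1$ along the tumbling solution when $L$ is large. Hence $\xi^\top P\xi>1$ in a neighborhood of it, and the degree never switches there. $\square$

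**Remark 1.** For $\mu=0$, the construction uses only the smoothness of $f$ near zero and the value $f(0)>0$, which can be absorbed into $L$. The attracting tumbling solution therefore also exists if $\theta$ in (2) is replaced by $\operatorname{sign}(Q_0)Q_v$, or by the modified Rodrigues vector $\operatorname{sign}(Q_0)Q_v/(1+|Q_0|)$.

### 4.5 Robustness with respect to the damping gain

For a non-scalar $K_2\succ0$, let $\kappa_*(K_2)$ be the infimum of $\kappa(K_1)$ over all $K_1\succ0$ for which the linear loop ($\mu=0$) has a solution on $[0,\infty)$ that does not tend to zero.

**Corollary 3.** *For every non-scalar $K_2\succ0$, with $\beta=\kappa(K_2)$,*
$$\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2\le\kappa_*(K_2)<\infty .$$
*There is an absolute constant $C$ such that*
$$\frac{16}{(\beta-1)^2}\le\kappa_*(K_2)\le\frac{C}{(\beta-1)^2}\qquad\text{for }1<\beta\le2 .$$
*The same bounds hold if an attracting tumbling solution is required in the definition of $\kappa_*$.*

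**Proof.** The lower bounds follow from Theorem 1, since the right side of (7) equals $(\sqrt\beta+1)^4/(\beta-1)^2$. The upper bounds follow from Theorem 4 with $\eta=1$. $\square$

Thus the relative anisotropy of the damping that is tolerated by all proportional gains of condition number at most $\kappa$ has exact order $\kappa^{-1/2}$ as $\kappa\to\infty$.

**Remark 2.** The return map of the linear loop depends smoothly on the gains, and its fixed point is hyperbolic. So the attracting tumbling solution persists on an open set of pairs $(K_1,K_2)$. Also, a change of time scale transforms the linear loop with gains $(LK,K_2)$ into the one with gains $(K,K_2/\sqrt L)$. A large proportional gain can therefore be read as weak damping.

## 5 Example

Consider regulation to $R_d=I_3$ for a body with spherical inertia, so that the gyroscopic term vanishes. Use the linear controller with scalar damping $k_2$, and suppose that the second rate gyro has a scale factor $\beta>1$. The damping actually applied is $K_2=k_2\,\mathrm{diag}(1,\beta,1)$.

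Here $\alpha=1$, and $(p_0,q_0,n_0)$ is the standard basis. As $\beta\to1$, we have $b\to\frac14$ and
$$\bar K_0\to\begin{bmatrix}3&-1&-\frac12\\-1&1&1\\-\frac12&1&\frac{13}8\end{bmatrix},\qquad 4\chi(z)\to z^3+2z^2+(28+5\mu)z+15(1-\mu).$$
For $\mu=0$, the Routh–Hurwitz inequality is $56>15$.

By Theorem 4, for every scale-factor error $\beta-1>0$, formula (21) yields a proportional gain for which the body has an attracting tumbling motion. By Theorem 1, the same controller is globally exponentially stabilizing with an exact gyro. Conversely, (7) shows that a 10% scale-factor error is harmless whenever $\kappa(K_1)\le1700$.

## 6 Conclusion

Among positive definite damping gains, the scalar ones are exactly those for which the homogeneous design in exponential coordinates is global for every positive definite proportional gain. In this sense the theorem of Zhou, Polyakov and Zheng cannot be extended. For nearly scalar damping, their Lyapunov argument also gives the correct order of the largest admissible condition number of the proportional gain in the linear loop.

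The construction is asymptotic, and numerical values of $L_0$ and $C$ have not been computed. The best constant in Corollary 3 and a description of all globally stabilizing pairs $(K_1,K_2)$ remain open.

## Appendix: proof of inequality (26)

Clearly $\chi_0\ge0$. Both $\chi_0$ and $\chi_1$ are affine in $\mu$, so it suffices to consider $\mu=\pm1$. Recall that $1\le\alpha\le\beta$, $\gamma=\beta-\alpha$, $b=2/(3\beta+5)$ and $H=4(1+b)$.

For $\mu=1$, we have $\chi_0=0$. Since $\alpha b<\frac23$ and $H>4$, formula (25) gives $\chi_1>0$.

For $\mu=-1$, the inequality $\alpha-1+H\le\alpha H\le\frac12(\alpha+\beta)H$ gives
$$\frac{\chi_0}{\alpha+\beta}\le\Big(1+\frac\gamma{\alpha+\beta}\Big)(\alpha-1+H)\le\alpha-1+H+\frac{\gamma H}2 .$$
Subtracting this from (25) and using $5\alpha b\ge5b$, we obtain
$$\chi_1-\frac{\chi_0}{\alpha+\beta}\ \ge\ \alpha(\beta-1)+\Big(1+\frac H2\Big)\gamma+15b+24b^2-\frac92 .$$
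Since $1+H/2>\frac{13}5$, the first two terms on the right add up to at least
$$\tfrac{13}5(\beta-1)+(\alpha-1)\big(\alpha-\tfrac{13}5\big)\ge\tfrac{13}5(\beta-1)-\tfrac{16}{25}.$$
The function $\beta\mapsto15b+24b^2$ is convex, so it lies above its tangent $\frac{21}4-\frac{81}{32}(\beta-1)$ at $\beta=1$. Since $\frac{13}5>\frac{81}{32}$,
$$\chi_1-\frac{\chi_0}{\alpha+\beta}\ge\frac{21}4-\frac92-\frac{16}{25}=\frac{11}{100}>0 .\qquad\square$$
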